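\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{No Absolutely Regular Process Has All One-Dependent Processes as Block Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is proved that for every absolutely regular stationary process $\mathcal U$ there is a one-dependent process with three states which is not a block factor of $\mathcal U$. For real-valued processes the obstruction is quantitative. If $\mathcal U$ is absolutely regular, or strongly mixing with $\alpha(n)=o(1/n)$, there is a one-dependent process with uniform marginals such that the radius $R$ of each of its codings from $\mathcal U$ satisfies $\liminf r\,\PP(R>r)>0$. As an application, $1/r$ is the best order of the tail with which one such process can code all real-valued one-dependent processes. An independent process attains it.
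\end{abstract}

\section{Introduction}

Let $\mathcal X=(X_n)_{n\in\mathbb Z}$ be a strictly stationary sequence of random vectors. Denker \cite{De} showed that $\mathcal X$ is a factor, of coding length $1$, of a process $\mathcal U$ with uniform one-dimensional marginals and the same rates of strong mixing, absolute regularity and uniform mixing. He used this to remove the continuity assumption from the invariance principles of Berkes and Philipp \cite{BP} and of Philipp and Pinzur \cite{PP}. The model for his theorem is the quantile transformation of an independent sequence, and in that case more is true: the same $\mathcal U$ serves for every $\mathcal X$. In this note we ask whether the theorem can be improved in this direction. Can one mixing process $\mathcal U$ be substituted for all processes with a given mixing rate?

Quantile maps are clearly too restrictive for this purpose. We therefore admit all measurable maps of finitely many coordinates, and we let $\mathcal U$ mix more slowly than the processes it has to produce. We also ask only for the one-dependent processes, whose mixing coefficients vanish from $n=2$ on. Even so, no absolutely regular $\mathcal U$ will do, and three states suffice for a counterexample. For real-valued processes we find the exact order of the coding radius which is needed. This second result also covers strongly mixing $\mathcal U$ with $\alpha(n)=o(1/n)$, and hence the rates used in \cite{BP,De,PP}.

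For independent $\mathcal U$ the question goes back to Ibragimov and Linnik. Aaronson, Gilat, Keane and de Valk \cite{AGKV} found one-dependent processes which are not two-block factors of an independent process. Burton, Goulet and Meester \cite{BGM} excluded all block lengths, and the colorings of Holroyd and Liggett \cite{HL} are further examples. A related result for functions of Harris chains is due to Berbee and Bradley \cite{BB}. In the other direction, finitely dependent processes are finitary factors of independent ones (Smorodinsky \cite{Sm}, Spinka \cite{Sp}). We know of no earlier result which excludes an arbitrary mixing source, or even an arbitrary one-dependent source. No fixed example can do this, and neither can a countable list of examples, because their independent product is again one-dependent.

Both of our constructions start from the fact that the factors of $\mathcal U$ form a separable space, so that among too many of them some must nearly coincide. In the first construction the process has infinitely many layers, and each layer carries a parity check on a randomly chosen feature of the next. If two such processes are coded from $\mathcal U$ with a small radius and nearly agree in one layer, they must nearly agree in the next, and in the end they have the same law. With finitely many states there is no room for such layers. In the second construction we instead lower, by a small factor, the probability of a sparse random set of long words. Absolute regularity prevents nearly coinciding factors from doing this for exponentially many sets at once.

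We leave open the case of strongly mixing sources with slower rates, and we do not treat processes with two states.

\section{The main results and an application}

All processes are strictly stationary, are indexed by $\mathbb Z$, and take values in standard Borel spaces. The shift is denoted by $S$. For a process $\mathcal U$ let $P_n$ be the joint law of $(U_t)_{t\le0}$ and $(U_t)_{t\ge n}$, and let $Q_n$ be the product of their laws. With $A\in\sigma(U_t:t\le0)$ and $B\in\sigma(U_t:t\ge n)$, the process is called
\begin{description}
\item[(a)] uniformly mixing if $\varphi(n)=\sup_{A,B}|\PP(B|A)-\PP(B)|\to0$,
\item[(b)] absolutely regular if $\beta(n)=\sup_C|P_n(C)-Q_n(C)|\to0$,
\item[(c)] strongly mixing if $\alpha(n)=\sup_{A,B}|\PP(A\cap B)-\PP(A)\PP(B)|\to0$.
\end{description}
One has $\alpha\le\beta\le\varphi$. A process is one-dependent if $\alpha(2)=0$, and finitely dependent if $\alpha(n)=0$ for some $n$.

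A \emph{coding} of $\mathcal X$ from $\mathcal U$ is a measurable map $f$ such that $(f(S^n\mathcal U))_{n\in\mathbb Z}$ has the law of $\mathcal X$. A \emph{radius} of the coding is a random variable $R\in\{0,1,\dots,\infty\}$ such that, for every $r$, both the event $\{R\le r\}$ and the value of $f(\mathcal U)$ on this event are determined by $U_{-r},\dots,U_r$. The coding is finitary if it has an a.s.\ finite radius. If it has a bounded radius, $\mathcal X$ is a \emph{block factor} of $\mathcal U$. Coding length $1$ means $R=0$.

\begin{theorem}\label{th:real}
There are one-dependent processes $\mathcal X^\theta$, $\theta\in\{0,1\}^{\mathbb N}$, with uniform marginals on $]0,1[$ and with the following property. Let $\mathcal U$ be absolutely regular, or strongly mixing with $\alpha(n)=o(1/n)$. Then for all but countably many $\theta$, every radius $R$ of every coding of $\mathcal X^\theta$ from $\mathcal U$ satisfies
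$$\liminf_{r\to\infty}\ r\,\PP(R>r)\ge10^{-7}.$$
\end{theorem}

\begin{theorem}\label{th:three}
For every countable family of absolutely regular processes there is a one-dependent process, with uniform marginals on $\{0,1,2\}$, which is not a block factor of any member of the family.
\end{theorem}

To apply Theorem \ref{th:real} we need an upper bound. The next result is due to Spinka \cite{Sp}, who states it for countable state spaces with the bound $8/r$. The appendix gives a version of his argument which covers general state spaces.

\begin{theorem}[cf.\ \cite{Sp}]\label{th:upper}
Every one-dependent process has a coding from an independent, uniformly distributed sequence with $\PP(R>r)\le2/(r+1)$.
\end{theorem}

Theorems \ref{th:real} and \ref{th:upper} together give

\begin{corollary}
Let $g(r)>0$ for $r\ge1$. The following are equivalent.
\begin{enumerate}
\item There is a process $\mathcal U$, absolutely regular or with $\alpha(n)=o(1/n)$, from which every real-valued one-dependent process has a coding with $\PP(R>r)=O(g(r))$.
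\item The independent, uniformly distributed sequence is such a process.
\item $\liminf_{r\to\infty}r\,g(r)>0$.
\end{enumerate}
Likewise, for $\gamma>0$, one such source can achieve $\EE R^\gamma<\infty$ for all these processes if and only if $\gamma<1$.
\end{corollary}

Mixing in the sense of ergodic theory would not suffice in Theorems \ref{th:real} and \ref{th:three}. Indeed, let $\mathcal V$ be independent and uniformly distributed. Then $U_n=S^n\mathcal V$ is mixing, and by Theorem \ref{th:upper} it has every one-dependent process as a factor of coding length $1$.

From Theorem \ref{th:three} we obtain

\begin{corollary}
Given countably many finitely dependent processes, there is a one-dependent process with three states which is not a block factor of any independent product of finitely many of them with an independent, uniformly distributed sequence.
\end{corollary}

Chandgotia and Thorat \cite[Question 9.7]{CT}, following Meyerovitch, ask whether every finitely dependent process is a block factor of the product of an independent process and a finitely dependent process on $m$-nets. The corollary does not settle this. It shows that the processes on nets could not be taken from any countable list.

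\section{The proof of the first theorem}

Fix $k\ge1$ for the moment and put
$$L=600k,\qquad D=1000L^2,\qquad \Xi=\{1,\dots,D\}\times\{0,1\}^L,\qquad \mathcal M=\{0,1\}\times\Xi^{L-3k}.$$
We shall compare two elements of $\mathcal M$ through one randomly chosen bit of a codeword. This is the fingerprint test for equality from communication complexity \cite{KN}.

\begin{lemma}\label{le:code}
There are maps $\tau_1,\dots,\tau_D:\mathcal M\to\{0,1\}$ such that
$$\Big|\frac1D\sum_{j=1}^D(-1)^{\tau_j(x_1)+\tau_j(x_2)+\tau_j(x_3)+\tau_j(x_4)}\Big|\le\frac1{10}\qquad\text{whenever }x_1\notin\{x_2,x_3,x_4\}.$$
\end{lemma}

\begin{proof}
Choose all values $\tau_j(x)$ by independent fair coins. For a given quadruple the $D$ signs are independent and fair. By Hoeffding's inequality the bound fails with probability at most $2e^{-D/200}=2e^{-5L^2}$. There are at most $16(D2^L)^{4L}\le e^{4L^2}$ quadruples.
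\end{proof}

Let $\xi^m_t=(K^m_t,Y^m_t(0),\dots,Y^m_t(L-1))$, for $m\ge1$ and $t\in\mathbb Z$, be independent and uniform on $\Xi$. We call $\xi^m$ the $m$-th layer. For $\theta=(\theta_m)_{m\ge1}$ define
\begin{equation}\label{eq:check}
W^m_{t+L}=\sum_{u=0}^{L-1}Y^m_{t+u}(u)+\tau_{K^m_t}\big(\theta_m,\xi^{m+1}_{t+3k},\dots,\xi^{m+1}_{t+L-1}\big)\pmod 2 .
\end{equation}

\begin{lemma}\label{le:one}
The process $\big((\xi^m_t,W^m_t)_{m\ge1}\big)_{t\in\mathbb Z}$ is one-dependent.
\end{lemma}

\begin{proof}
Its values at negative times are functions of the layers at negative times. Its values at positive times are functions of the layers at positive times and of $W^*=(W^m_n:m\ge1,\ 1\le n\le L)$. So it suffices to show that $W^*$ is independent of the layers at nonzero times.

Fix $m_0$ and condition on all entries of all layers except the vectors $Y^m_0$, $m\le m_0$. For $m\le m_0$ and $1\le n\le L$, the bit $W^m_n$ is now the sum of $Y_0^m(L-n)$ and a function of $Y_0^{m+1}$. Solving from $m=m_0$ downwards, we see that $(Y^m_0)_{m\le m_0}$ is mapped bijectively to $(W^m_n:m\le m_0,\ 1\le n\le L)$. The latter array is therefore uniform whatever the conditioning, and $m_0$ was arbitrary.
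\end{proof}

Let $\mathcal X^\theta$ be the independent product of these processes over all $k\ge1$, with the same $\theta$ for each $k$. It is one-dependent and its marginal has no atoms. After a Borel isomorphism (mod $0$) of the state space, the marginal is uniform on $]0,1[$. We keep the original coordinates in the proof.

The second bound in the next lemma is, apart from its constant, an inequality of Bradley \cite{Br}.

\begin{lemma}\label{le:dec}
Let $K\in\{1,\dots,D\}$ be $\sigma(U_t:t\le k)$-measurable, and let $v\in\{-1,1\}^D$ be measurable with respect to $\mathcal B=\sigma(U_t:t\ge2k)$. Then
$$\Big|\EE v_K-\sum_j\PP(K=j)\,\EE v_j\Big|\le\delta(k):=\min\{2\beta(k),\ 7\sqrt D\,\alpha(k)\}.$$
\end{lemma}

\begin{proof}
Put $\psi_j=\PP(K=j|\mathcal B)-\PP(K=j)$. The left side is at most $\EE\sum_j|\psi_j|\le2\beta(k)$. Let $\sigma_j$ be fair signs, independent of each other and of $\mathcal U$. The inequalities of Cauchy--Schwarz and Khintchine give
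$$\EE\sum_j|\psi_j|\le\sqrt{3D}\ \EE\Big|\sum_j\sigma_j\psi_j\Big|.$$
For fixed signs, $\sum_j\sigma_j\psi_j=\EE(\sigma_K|\mathcal B)-\EE\sigma_K$ has $L^1$-norm at most $4\alpha(k)$.
\end{proof}

Since $\sqrt D$ is a constant multiple of $k$, either hypothesis of Theorem \ref{th:real} implies that all large $k$ satisfy
\begin{equation}\label{eq:large}
\delta(k)\le10^{-2},\qquad\alpha(k)\le10^{-4}.
\end{equation}

\begin{lemma}\label{le:lock}
Assume (\ref{eq:large}). Let $\mathcal X^\theta$ and $\mathcal X^{\theta'}$ be coded from $\mathcal U$ with radii $R,R'$ such that $k\,\PP(R>k)$ and $k\,\PP(R'>k)$ are at most $10^{-7}$. Denote the $k$-th components of the two coded processes by $(\xi,W)$ and $(\xi',W')$, and put
$$q_m=\PP(\xi^m_t\ne\xi'^m_t\text{ for some }0\le t<3k).$$
If $q_m\le1/100$, then $\theta_m=\theta'_m$ and $q_{m+1}\le1/100$.
\end{lemma}

\begin{proof}
Let $x=(\theta_m,\xi^{m+1}_{3k},\dots,\xi^{m+1}_{L-1})$, and define $x'$ in the same way. Put $K=K^m_0$,
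$$b=W^m_L+W'^m_L+\sum_{u=3k}^{L-1}\big(Y^m_u(u)+Y'^m_u(u)\big),\qquad v_j=(-1)^{b+\tau_j(x)+\tau_j(x')}.$$
If the $m$-th layers agree on $[0,3k[$, then adding the two equations (\ref{eq:check}) for $t=0$ gives $v_K=1$. Hence $\EE v_K\ge0.98$. Note that $v$ involves the two coded processes only at times in $[3k,L]$.

Truncate both codings by writing a fixed symbol wherever the radius exceeds $k$. This changes something in $[0,L]$ with probability at most
$$\eta=2(L+1)10^{-7}/k<1.3\cdot10^{-4}.$$
Lemma \ref{le:dec} applies to the truncated versions of $K$ and $v$. Undoing the truncation changes its two terms by at most $2\eta$ and $4\eta$. Since $K$ is uniform,
$$\frac1D\sum_j\EE v_j\ge0.98-0.01-6\eta\ge0.96 .$$
Let $(\tilde v,\tilde x,\tilde x')$ be an independent copy of $(v,x,x')$. By Cauchy--Schwarz and Lemma \ref{le:code},
$$0.92\le\frac1D\sum_j(\EE v_j)^2=\EE\,\frac1D\sum_jv_j\tilde v_j\le\frac1{10}+\PP(x=x')+\PP(x\in\{\tilde x,\tilde x'\}).$$
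The last term is at most $2/|\Xi|<0.01$. So $\PP(x=x')\ge0.8$, and in particular $\theta_m=\theta'_m$.

On the event $x=x'$ the $(m+1)$-th layers agree on each of the intervals $[(6i-3)k,6ik[$, $1\le i\le100$. After truncation these $100$ events depend on stretches of $\mathcal U$ which are more than $k$ apart. Therefore
$$0.8\le(1-q_{m+1}+\eta)^{100}+100\,\alpha(k)+\eta .$$
If $q_{m+1}>1/100$, the right side is less than $0.4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:real}]
Suppose that the conclusion fails for uncountably many $\theta$. For each of them choose a coding, and an integer $k$ satisfying (\ref{eq:large}), such that $k\,\PP(R>k)\le10^{-7}$. Uncountably many $\theta$ receive the same $k$. The $\Xi$-valued functions of $\mathcal U$ form a separable space for the probability of disagreement. So two distinct ones among these parameters, $\theta$ and $\theta'$, satisfy $\PP(\xi^1_0\ne\xi'^1_0)\le1/(300k)$. Then $q_1\le1/100$. By Lemma \ref{le:lock} and induction, $\theta_m=\theta'_m$ for all $m$, a contradiction.
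\end{proof}

\section{The proof of the second theorem}

Let $\Sigma=\{0,1,2\}$. For words $x,y$ over $\Sigma$ we write $|x|$ for the length, $xy$ for the concatenation, $x_J$ for the restriction to an interval $J$, and $d(x,y)$ for the Hamming distance. The first two lemmas construct one-dependent processes. The other three concern the source.

Let $2\le N_1<N_2<\cdots$ be a finite or infinite sequence. Let $h_i:\Sigma^{N_i}\to\mathbb R$ be functions whose sum over any single coordinate vanishes. Put $h(x)=h_i(x)$ if $|x|=N_i$, and $h(x)=0$ for all other lengths. Define
$$\rho(x)=\sum_{\mathcal J}\prod_{J\in\mathcal J}h(x_J),\qquad\mu(x)=3^{-|x|}\rho(x),$$
where $\mathcal J$ runs through all families of pairwise disjoint subintervals of $[1,|x|]$, the empty family included. (This is an expansion in Boolean cumulants, cf.\ \cite{SW}.) From the definition,
\begin{align}
\tfrac13\sum_{a\in\Sigma}\rho(xay)&=\rho(x)\rho(y),\label{eq:sum}\\
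\rho(xy)&=\rho(x)\rho(y)+\sum\rho(x')h(uv)\rho(y').\label{eq:cut}
\end{align}
The last sum extends over all decompositions $x=x'u$, $y=vy'$ with nonempty $u,v$. We call $(h_i)$ \emph{admissible} if, for all $i,x,y$,
\begin{equation}\label{eq:adm}
\sum_{|uv|=N_i}\frac{|h_i(uv)|}{\rho(u)\rho(v)}\le\frac{2^{-i}}{200},
\end{equation}
where the decompositions are as in (\ref{eq:cut}) and the denominators are required to be positive. These denominators depend only on $h_1,\dots,h_{i-1}$.

\begin{lemma}\label{le:pos}
If $(h_i)$ is admissible, then $\rho>0$ and
\begin{equation}\label{eq:quasi}
0.99\le\frac{\rho(xy)}{\rho(x)\rho(y)}\le1.01\qquad\text{for all }x,y.
\end{equation}
Moreover, $\mu$ is the law of a one-dependent process $\mathcal X$ with uniform marginals, and
\begin{equation}\label{eq:atom}
\PP(X_{[1,n]}=x)\le0.34^n\qquad(n\ge1,\ x\in\Sigma^n).
\end{equation}
\end{lemma}

\begin{proof}
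Use induction on $|xy|$, with $x,y$ nonempty. In (\ref{eq:cut}) we have $\rho(x')\le\rho(x)/(0.99\rho(u))$, and similarly for $y'$. So the sum there has modulus at most $\rho(x)\rho(y)/(200\cdot0.99^2)$. This proves (\ref{eq:quasi}) and positivity. Equation (\ref{eq:sum}) gives consistency and stationarity (take $x$ or $y$ empty) as well as one-dependence. Finally, $\rho=1$ on single letters, so $\rho(x)\le1.01^{|x|}$.
\end{proof}

For a large integer $N$ put
$$p=(5/8)^N,\qquad M=\lceil N^5/p\rceil .$$
A \emph{random set} $E\subset\Sigma^N$ contains each word independently with probability $p$. We write $\zeta(w)=\one_E(w)-p$.

\begin{lemma}\label{le:step}
Let $h_1,\dots,h_{i-1}$ be admissible, and put $s=2^{-i}10^{-6}$. With probability $1-o(1/M)$ as $N\to\infty$, a random set $E$ has the following property. There is a function $h_i$ on $\Sigma^N$ such that $h_1,\dots,h_i$ is admissible and the corresponding process satisfies $\PP(X_{[1,N]}\in E)\le(1-s)p$.
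\end{lemma}

\begin{proof}
Let $\rho$ and $\mu$ belong to $h_1,\dots,h_{i-1}$. Let $\mathcal W$ be the set of $w\in\Sigma^N$ such that, for every $1\le j\le N/2$, at least $2\sqrt N$ indices $t\le N-j$ satisfy $w_t\ne w_{t+j}$. A word outside $\mathcal W$ is determined by an offending $j$, its first $j$ letters, and fewer than $2\sqrt N$ exceptional positions with their letters. There are thus at most $3^{N/2+o(N)}$ such words, and $\mu(\mathcal W)\to1$ by (\ref{eq:atom}). Define
$$H(x)=\sum_{w\in\mathcal W}\zeta(w)\rho(w)(-\tfrac12)^{d(x,w)},\qquad h_i=-2sH .$$
The sum of $H$ over any single coordinate vanishes.

We first show that, with probability $1-o(1/M)$,
\begin{equation}\label{eq:H}
\sum_J\frac{|H(z_J)|}{\rho(z_J)}\le1000\qquad\text{for all }z\in\Sigma^{2N},
\end{equation}
where $J$ runs through the $N+1$ subintervals of length $N$. By (\ref{eq:quasi}) and the choice of $s$, this implies (\ref{eq:adm}).

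Fix $z$ and signs $\sigma_J$, and write $\sum_J\sigma_JH(z_J)/\rho(z_J)=\sum_{w\in\mathcal W}c_w\zeta(w)$. By (\ref{eq:quasi}), changing one letter multiplies $\rho$ by at most $(1.01/0.99)^2<1.05$. Hence $|c_w|\le\sum_J0.53^{d(z_J,w)}$, and
$$p\sum_wc_w^2\le p\,(N+1)^2(1+2\cdot0.53^2)^N\le(N+1)^2\,0.98^N .$$
For $w\in\mathcal W$, any two intervals $J$ with $d(z_J,w)<\sqrt N$ differ by a shift of more than $N/2$. There are at most two such intervals, so $|c_w|\le3$ for large $N$. We now use $\EE e^{u\zeta(w)}\le\exp(pu^2e^{|u|})$. Since $0.98\,e^{3/200}<1$, for large $N$ we get
$$\EE\exp\Big(\frac N{200}\sum_wc_w\zeta(w)\Big)\le\exp\big(N^2(N+1)^2\,0.98^Ne^{3N/200}\big)\le2 .$$
Thus $\sum c_w\zeta(w)>1000$ has probability at most $2e^{-5N}$. Summing over the $9^N2^{N+1}$ choices of $z$ and the signs proves the claim about (\ref{eq:H}).

The new law on $\Sigma^N$ is $\mu+3^{-N}h_i$. Since $\sum_xH(x)=0$, it gives $E$ the mass $\mu(E)-2s(T_1+T_2)$, where
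$$T_1=\sum_{w\in\mathcal W}\mu(w)\zeta(w)^2,\qquad T_2=\sum_{w\in\mathcal W}\sum_{x\ne w}\mu(w)(-\tfrac12)^{d(x,w)}\zeta(w)\zeta(x).$$
The means of $\mu(E)/p$, $T_1/p$ and $T_2/p$ are $1$, $(1-p)\mu(\mathcal W)$ and $0$. By (\ref{eq:atom}), the first two have variance at most $0.34^N/p=0.544^N$. The third has variance at most $2\cdot0.34^N(3/2)^N=2\cdot0.51^N$. Both bounds are $o(1/M)$. By Chebyshev's inequality, with probability $1-o(1/M)$ we have $\mu(E)\le(1+s/2)p$ and $T_1+T_2\ge3p/4$. The mass of $E$ is then at most $(1-s)p$.
\end{proof}

A random set receives about its expected mass from any two independent, well spread halves of a word (cf.\ Chor and Goldreich \cite{CG}). We need a simultaneous version for $M$ sets, in which the halves belonging to different sets may be coupled arbitrarily. Call sets $E_1,\dots,E_M\subset\Sigma^N$ a \emph{balanced} family if
\begin{equation}\label{eq:bal}
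\EE\,\Big|\frac1{Mp}\sum_{j=1}^M\one_{E_j}(a_jb_j)-1\Big|\le\frac2N
\end{equation}
holds for every $0<l<N$ and every pair of independent random vectors $(a_j)_{j\le M}$ and $(b_j)_{j\le M}$, with entries in $\Sigma^l$ and $\Sigma^{N-l}$, such that no entry has an atom larger than $0.585^N$.

\begin{lemma}\label{le:bal}
With probability tending to $1$, a family of $M$ independent random sets is balanced.
\end{lemma}

\begin{proof}
Put $n=\lceil1.7^N\rceil$ and $\zeta_j=\one_{E_j}-p$. Consider arrays $a_j(u)\in\Sigma^l$ and $b_j(v)\in\Sigma^{N-l}$, with $j\le M$ and $u,v\le n$. Call them spread if, for each $j$, no word occurs more than $N$ times among the $a_j(u)$, or more than $N$ times among the $b_j(v)$. For spread arrays and signs $\sigma_{uv}$ we have
$$\sum_{u,v,j}\sigma_{uv}\zeta_j(a_j(u)b_j(v))=\sum_{j,w}c_{jw}\zeta_j(w),\qquad|c_{jw}|\le N^2,\quad\sum_{j,w}|c_{jw}|\le n^2M .$$
The variance of this sum is at most $N^2n^2Mp$. By Bernstein's inequality the sum exceeds $n^2Mp/N$ with probability at most $\exp(-n^2Mp/(3N^4))\le\exp(-n^2N/3)$. There are at most $N3^{NMn}2^{n^2}=e^{O(n^2)}$ choices of $l$, the arrays and the signs. So with probability tending to $1$, all spread arrays satisfy
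\begin{equation}\label{eq:arr}
\frac1{n^2}\sum_{u,v}\Big|\frac1{Mp}\sum_j\one_{E_j}(a_j(u)b_j(v))-1\Big|\le\frac1N .
\end{equation}
Fix sets with this property. Given random vectors as in the definition, fill the arrays with $n$ independent copies of each. The left side of (\ref{eq:arr}) is always at most $1/p$, and its expectation is the left side of (\ref{eq:bal}). The arrays fail to be spread with probability at most $2Mn^{N+1}0.585^{N^2}$. This is $o(p/N)$, because $1.7\cdot0.585<1$.
\end{proof}

Now let $\mathcal U$ be absolutely regular, and fix $k$ with $\beta(k)<1/12$. A \emph{cut} is an interval of $k$ integers.

\begin{lemma}\label{le:good}
There are events $G(C)$, indexed by the cuts and obtained from one another by shifting, with $\PP(G(C))>5/6$ and the following property. Suppose that removing disjoint cuts $C_1,\dots,C_n$ from $[1,N]$ leaves $n+1$ nonempty blocks, and that $F\ge0$ is a function of $\mathcal U$ on these blocks. Then
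$$\EE\Big(F\prod_{i=1}^n\one_{G(C_i)}\Big)\le2^n\,\EE^*F,$$
where under $\EE^*$ the blocks are independent and keep their laws.
\end{lemma}

\begin{proof}
Take $C=[1,k]$, $P=P_{k+1}$ and $Q=Q_{k+1}$. For $r\ge1$ let $\mathcal F_r$ be generated by the coordinates in $]-r,0]$ and $]k,\infty[$. By the Hahn decomposition there is $G_r\in\mathcal F_r$ such that $P\le2Q$ on the $\mathcal F_r$-measurable subsets of $G_r$, and $P\ge2Q$ on those of $G_r^c$. Put $G=G(C)=\bigcap_rG_r$. Splitting $G^c$ according to the first $r$ for which $G_r$ fails, we obtain
$$P(G^c)\ge2Q(G^c)\ge2P(G^c)-2\beta(k).$$
So $P(G^c)\le2\beta(k)<1/6$.

Number the cuts from left to right. Enlarge $G(C_i)$ to the appropriate shift of $G_r$, where $r$ is the length of the block preceding $C_i$. Both $F$ and the enlarged events for $i\ge2$ are functions of the first block and the coordinates to the right of $C_1$. The inequality $P\le2Q$ therefore makes the first block independent of the rest, at the cost of a factor $2$. Now fix the first block and repeat the argument with $C_2$, and so on.
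\end{proof}

Put $\epsilon=1/(32k\,27^k)$. The point of the next lemma is that $\epsilon$ does not depend on $s$.

\begin{lemma}\label{le:main}
Let $0<s<1$. For all large $N$ the following holds. Let $\mathcal Z,\mathcal X^1,\dots,\mathcal X^M$ be $\Sigma$-valued processes coded from $\mathcal U$ with coding length $1$. Assume that each $\mathcal X^j$ satisfies (\ref{eq:atom}) and $\PP(X^j_0\ne Z_0)\le\epsilon$. Then for every balanced family $E_1,\dots,E_M$ there is $j$ with
$$\PP(X^j_{[1,N]}\in E_j)>(1-s)p .$$
\end{lemma}

\begin{proof}
Starting at $\lfloor N/2\rfloor+1$, mark off $2m$ consecutive groups of four consecutive cuts each. Denote the first three cuts of the $l$-th group by $J_l^-,J_l,J_l^+$, and put
$$\Gamma_l=G(J_l^-)\cap G(J_l)\cap G(J_l^+).$$
Then $\PP(\Gamma_l)>1/2$. Let $\Gamma$ be the event that at least $m$ of the $\Gamma_l$ occur. Since $S^{4k}$ is ergodic, we can fix $m$, independently of $N$, so that $\PP(\Gamma)>1-s/3$ and $2^{1-m}<s/3$.

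On each side of the groups there remain at least $N/2-8km-1$ sites of $[1,N]$. As $\sqrt{0.34}<0.585$, for large $N$ the restriction of $\mathcal X^j$ to either side has no atom larger than $0.585^N$. This justifies both applications of (\ref{eq:bal}) below.

For $B\subset\{1,\dots,2m\}$ let $X^{j,B}$ be the word $X^j_{[1,N]}$ with its letters on $\bigcup_{l\in B}J_l$ replaced by those of $\mathcal Z$. Put
$$\Psi_B=\frac1{Mp}\sum_j\one_{E_j}(X^{j,B}).$$
We have to show that $\EE\Psi_\emptyset>1-s$.

If $l\in B$, then $X^{j,B}=a_jZ_{J_l}b_j$, where all $a_j$ are functions of $\mathcal U$ to the left of $J_l$ and all $b_j$ are functions of $\mathcal U$ to its right. The middle part does not depend on $j$, so
$$|\Psi_B-1|\le\sum_{y\in\Sigma^k}\Big|\frac1{Mp}\sum_j\one_{E_j}(a_jyb_j)-1\Big|.$$
Lemma \ref{le:good} for the cut $J_l$, together with (\ref{eq:bal}), gives
\begin{equation}\label{eq:one}
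\EE\big(\one_{\Gamma_l}|\Psi_B-1|\big)\le4\cdot3^k/N\qquad(l\in B).
\end{equation}

Next let $A\subset\{1,\dots,2m\}$ have $m$ elements. Put $\Gamma_A=\bigcap_{l\in A}\Gamma_l$ and
$$\Delta_A=\sum_{B\subset A}(-1)^{|B|}\Psi_B=\sum_{B\subset A}(-1)^{|B|}(\Psi_B-1).$$
If $\mathcal X^j$ and $\mathcal Z$ agree on $J_l$ for some $l\in A$, the terms with index $j$ cancel. Otherwise the words $X^{j,B}$, $B\subset A$, are distinct. Hence
$$|\Delta_A|\le\sum_y\frac1{Mp}\sum_j\one_{E_j}(X^j[y])\prod_{l\in A}\one\{X^j_{J_l}\ne Z_{J_l}\}.$$
Here $y$ runs through the $27^{km}$ ways of filling $\bigcup_{l\in A}(J_l^-\cup J_l\cup J_l^+)$ with letters, and $X^j[y]$ is $X^j_{[1,N]}$ overwritten by $y$.

The right side does not involve $\mathcal U$ on the $2m$ cuts $J_l^\pm$, $l\in A$, and we apply Lemma \ref{le:good} to these cuts. Under $\EE^*$ the $m$ indicators of disagreement are independent of each other and of $X^j[y]$, and each has mean at most $k\epsilon$. Splitting the words $X^j[y]$ after the first block, we get $\EE^*\sum_j\one_{E_j}(X^j[y])\le2Mp$ from (\ref{eq:bal}). Consequently
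\begin{equation}\label{eq:many}
\EE\big(\one_{\Gamma_A}|\Delta_A|\big)\le4^m\cdot27^{km}\cdot2(k\epsilon)^m=2\cdot8^{-m}.
\end{equation}

The event $\Gamma$ is the union of at most $4^m$ events $\Gamma_A$. By (\ref{eq:one}) and (\ref{eq:many}), for large $N$,
$$\EE\big(\one_\Gamma|\Psi_\emptyset-1|\big)\le4^m\big(2\cdot8^{-m}+2^m\cdot4\cdot3^k/N\big)<2s/3 .$$
Since $\Psi_\emptyset\ge0$, it follows that $\EE\Psi_\emptyset\ge\PP(\Gamma)-2s/3>1-s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
With each member $\mathcal U$, add to the family the absolutely regular processes $((U_{t-r},\dots,U_{t+r}))_{t\in\mathbb Z}$, $r\ge1$. It is then enough to exclude coding length $1$. For each member fix $k$ and $\epsilon$ as above. Choose countably many $\Sigma$-valued factors $\mathcal Z$ of coding length $1$ such that every $\Sigma$-valued function of $U_0$ differs from one of the $Z_0$ with probability at most $\epsilon$. Enumerate all the pairs $(\mathcal U,\mathcal Z)$.

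Suppose that admissible $h_1,\dots,h_{i-1}$ have been chosen. Let $(\mathcal U,\mathcal Z)$ be the $i$-th pair and let $s=2^{-i}10^{-6}$. By Lemmas \ref{le:step} and \ref{le:bal}, for large $N$ there is a balanced family $E_1,\dots,E_M$ in which every set has the property stated in Lemma \ref{le:step}. If $N$ is large enough, then for at least one $j$,
\begin{quote}
every process $\mathcal X'$ coded from $\mathcal U$ with coding length $1$, and satisfying (\ref{eq:atom}) and $\PP(X'_0\ne Z_0)\le\epsilon$, has $\PP(X'_{[1,N]}\in E_j)>(1-s)p$.
\end{quote}
Otherwise we could choose an exception $\mathcal X^j$ for every $j$, contrary to Lemma \ref{le:main}. Put $N_i=N$, and let $h_i$ be the function which Lemma \ref{le:step} provides for this $E_j$.

By Lemma \ref{le:pos} the infinite sequence $(h_i)$ defines a one-dependent process $\mathcal X$ with uniform marginals which satisfies (\ref{eq:atom}). Suppose that $\mathcal X$ is coded from a member $\mathcal U$ with coding length $1$. Then $\PP(X_0\ne Z_0)\le\epsilon$ for some pair $(\mathcal U,\mathcal Z)$, say the $i$-th. The functions $h_{i+1},h_{i+2},\dots$ do not affect words of length $N_i$. So, in the notation of the $i$-th step, $\PP(X_{[1,N]}\in E_j)\le(1-s)p$. This contradicts the choice of $j$.
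\end{proof}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{th:upper}]
As in \cite{Sp}, we fill growing cells by conditional sampling. Here the cells come from a random order. Split each uniform variable of the source into two independent ones, $V_t$ and $V'_t$. Let $I_t$ be the largest interval containing $t$ on which $V\le V_t$. It is a.s.\ finite. Each of the two sides of $I_t\setminus\{t\}$ is either empty or of the form $I_s$.

Define $X_t$ by induction on $|I_t|$: use $V'_t$ to sample from the conditional law of the given process at $t$, given the values already defined on $I_t\setminus\{t\}$. We claim that, given $V$, the word $X_{I_t}$ is a function of $V'_{I_t}$ and has the required law. By induction its two sides have the required laws and are independent. The two sides are independent in the given process as well, and the claim follows.

Every finite interval lies in some $I_t$, so we have obtained a coding. As its radius we may take the larger of the distances from $0$ to the nearest site with $V>V_0$ on the left and on the right. Each of these exceeds $r$ with probability $1/(r+1)$.
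\end{proof}

\end{document}
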